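# Walking Instead of Teleporting: Exponential and Polynomial Bounds for Variance-Guided Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of active offline reinforcement learning with Gaussian processes (GPs) let the agent query the most uncertain state of the whole environment. Implementations instead step to the most uncertain successor of the current state. We determine what this replacement can cost in grid mazes, where every move is reversible.

If blocked moves are unavailable, the cost can be exponential. For every Matérn or squared-exponential kernel, there is an $n$-cell maze with a nearly uniform offline dataset in which the largest posterior variance decays $2^{\Omega(n)}$ times more slowly, however ties are broken. If a blocked move leaves the agent in place, then in every maze the local rule matches the global one after $O(n^3)$ steps.

For independent priors the local rule is classical node counting. We show that its worst-case cover time on undirected graphs is $2^{\Theta(n)}$, already on mazes of width three, improving the known lower bound $n^{\Omega(\sqrt n)}$. We also show that it is polynomial on rectangles without obstacles.

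## 1. Introduction

Active offline reinforcement learning supplements a logged dataset with a small number of chosen interactions. Roy, Kushwaha and Dukkipati (2026) choose them by GP posterior variance. Their analysis uses the estimate

$$\max_s\sigma_T^2(s)=O(\gamma_T/T),\tag{1}$$

where $\gamma_T$ is the maximum information gain. The estimate is valid when each query maximizes the variance over the entire state space.

An agent in a maze cannot jump to that state. In the exploration steps of their experiments (their Section 5.6), it looks one step ahead and takes the action whose successor has the largest variance. The resulting curves are then compared with (1).

Myopic exploration is known to fail when a wrong action sends the agent back to the start. A maze has no such actions, and even a random walk covers it in polynomial time. This leads to the following question.

*When every move can be undone, does one-step variance maximization retain the guarantee of global variance maximization, up to polynomial factors?*

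The answer depends on whether the agent is allowed to walk into a wall.

**Contributions.**

**(1)** When blocked moves are unavailable, we construct mazes and offline datasets for which (1) fails by an exponential factor. The construction works for all the usual kernels and all tie-breaking rules.

**(2)** Without offline data, we show that node counting can take $2^{n/10}$ steps to cover an $n$-cell maze. Up to the constant in the exponent, no undirected graph is worse.

**(3)** We prove a polynomial guarantee whenever the available moves support an irreducible symmetric Markov chain. This includes every maze in which blocked moves leave the agent in place.

**(4)** We show that multiplying the variance by the degree of the state gives a polynomial guarantee on every undirected graph.

## 2. Related Work

Estimate (1) follows from the variance-sum inequality of Srinivas et al. (2010). Global uncertainty sampling is also used in kernel reinforcement learning with a generative model (Yeh et al., 2023). Mutný, Janik and Krause (2023) handle movement constraints by planning over entire policies. These results do not cover one-step lookahead.

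Node counting moves to a least-visited neighbor. It can take exponential time on directed graphs (Koenig and Simmons, 1996). For undirected graphs, Koenig and Szymanski (1999) and Koenig, Szymanski and Liu (2001) obtained a lower bound of the form $n^{\Omega(\sqrt n)}$, using trees of unbounded degree. This is the closest earlier result, and we borrow from it the use of dead ends to inflate a count. Akash et al. (2016) give further bounds for vertex-based rules. To our knowledge, the grid case has remained open, and no superpolynomial lower bound for node counting was known on undirected graphs of bounded degree.

Rules that count edges (Cooper et al., 2011) or back up values (Korf, 1990; Koenig et al., 2001) do have polynomial cover time. They use information that a posterior variance over states does not contain.

Our upper bound uses the Dirichlet energy of the visit counts. Related gradient energies appear in the stationary measures of self-repelling walks (Horváth, Tóth and Vető, 2012). Doshi, Hu and Eun (2023) normalize counts by a reversible stationary law in their asymptotic study of randomized self-repellent walks. Our bound is pathwise and holds at every time.

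## 3. Trajectory Collection by GP Lookahead

### 3.1 Preliminaries

The environment is a connected undirected graph on a set $\mathcal S$ of $n\ge2$ states, with loops allowed. The successors of $v$ form the set $\mathcal N(v)$, and $\deg v=|\mathcal N(v)|$.

A *maze* is a finite connected set of cells in $\mathbb Z^2$, with moves between cells at distance one. There are two conventions for a move into a missing cell.

- In a **masked** maze, that move is unavailable.
- In a **bumping** maze, it leaves the agent in place. Every cell with fewer than four neighbors then has a loop.

### 3.2 GP Model

The prior has kernel matrix $K$ on $\mathcal S$, and the noise variance is $\sigma^2>0$. The offline dataset has $c_0(v)$ observations at $v$. Put $N=\sum_vc_0(v)$ and $M_0=\max_vc_0(v)$.

At time $t\ge1$ the agent is at $s_t$ and records one observation there. The counts and posterior variances are

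$$c_t(v)=c_0(v)+\#\{i\le t:s_i=v\},\qquad 
\sigma_t^2(v)=\big[(K^{-1}+\sigma^{-2}\operatorname{diag}c_t)^{-1}\big]_{vv}.$$

The variances do not depend on the regression targets, so rewards and Bellman backups play no role below.

### 3.3 The Sampling Rules

The *global rule* takes $s_{t+1}\in\arg\max_{z\in\mathcal S}\sigma_t^2(z)$. The *lookahead rule* takes

$$s_{t+1}\in\arg\max_{z\in\mathcal N(s_t)}\sigma_t^2(z).\tag{2}$$

For $K=I$, rule (2) is node counting. Given a positive probability vector $\pi$, the *$\pi$-weighted rule* maximizes $\pi(z)\sigma_t^2(z)$ over $\mathcal N(s_t)$. It coincides with (2) if $\pi$ is constant on each set $\mathcal N(v)$.

## 4. Sample Complexity

### 4.1 Setting

We study the largest posterior variance and the *cover time*, which is the first time by which the walk has visited every state.

### 4.2 Assumption

**Assumption A.** The matrix $K$ is positive definite and $\sigma^2(K^{-1})_{vv}\le\Delta$ for all $v$.

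For a fixed Matérn or squared-exponential kernel and a fixed noise level, one value of $\Delta$ serves for all mazes (Lemma A.1). The same lemma shows that no sampling rule can make the largest variance smaller than

$$\frac{\sigma^2}{(N+T)/n+\Delta},$$

because some state has count at most $(N+T)/n$. The benchmark for large $T$ is therefore $\sigma^2n/T$.

### 4.3 Main Results

**Theorem 4.1 (Exponential slowdown).** Let $r\ge1$ and $M\ge24(\Delta+5)$ be integers. There is a masked maze with $n=10r+2$ cells, with an offline dataset satisfying $3M\le c_0(v)\le8M$, a starting cell and a cell $u_0$, such that the following holds. For every kernel satisfying Assumption A and every way of breaking ties, rule (2) does not visit $u_0$ before time $4M2^r$, and

$$\sigma_T^2(u_0)\ \ge\ \frac{\sigma^2}{8M+2^{2-r}T}\qquad\text{for all }T\ge0.$$

For a fixed kernel, $\gamma_T=O(n\log T)$ on $n$ states. At $T=2^r$, the right side of (1) is thus $O(n^22^{-n/10})$, while the variance under lookahead is still bounded below by a constant. The loss persists as $T\to\infty$.

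One may also attach a corridor with no offline data beyond $u_0$. The proof of the time bound is unchanged, so that corridor stays unobserved for exponentially long.

Offline data are what make the construction robust to kernels and ties. They are not needed for exponential behavior.

**Theorem 4.2 (No offline data).** For every $r\ge1$ there is a masked maze of width three with $n=10r+12$ cells, with a starting cell and a fixed tie-breaking order at each cell, such that node counting from zero counts has cover time at least $2^{n/10}$.

**Proposition 4.3 (General upper bound).** On every connected undirected graph, under Assumption A, rule (2) satisfies

$$\min_vc_T(v)\ge\frac{T}{n\,27^{n}}-(M_0+\Delta+1).$$

Together with Theorem 4.2, this shows that the worst-case cover time of node counting on undirected graphs is $2^{\Theta(n)}$.

We now turn to polynomial guarantees.

**Theorem 4.4 (Polynomial guarantee).** Suppose Assumption A holds. Let $P$ be an irreducible reversible Markov chain with $P(v,z)=0$ for $z\notin\mathcal N(v)$. Let $\pi$ be its stationary law, $\kappa$ its largest commute time, and $n_*=1/\min_v\pi(v)$. For every offline dataset, starting state and way of breaking ties, the $\pi$-weighted rule satisfies

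$$\Big|\frac{c_T(v)}{\pi(v)}-(N+T)\Big|\le\sqrt\kappa\,\Big(n_*(M_0+2)+\sqrt{2n_*(\Delta+1)T}\Big)\tag{3}$$

for all $v$ and $T\ge1$. In particular,

$$\max_v\sigma_T^2(v)\le\frac{2\sigma^2n_*}{T}\quad\text{for }T\ge T_0:=32n_*\kappa(\Delta+1)+4n_*\sqrt\kappa\,(M_0+2).$$

Without offline data, the cover time is at most $\lceil T_0\rceil$.

The chain $P$ is used only in the proof. When $\pi$ is constant on neighborhoods, the agent runs rule (2) unchanged.

**Corollary 4.5.** For fixed $\Delta$ and $M_0$, Theorem 4.4 gives the following bounds.

| Environment | Rule | $n_*$ | $T_0$ |
|---|---|---|---|
| Any bumping maze | (2) | $n$ | $O(n^3)$ |
| Any graph with a Hamiltonian cycle | (2) | $n$ | $O(n^3)$ |
| Masked rectangle, both sides at least 2 | (2) | at most $n+1$ | $O(n^3\log n)$ |
| Any masked maze | maximize $\deg(z)\,\sigma_t^2(z)$ | at most $4n$ | $O(n^3)$ |

In the first three cases $\max_v\sigma_T^2(v)=(1+o(1))\sigma^2n_*/T$ as $T\to\infty$. In the first two this is optimal among all sampling rules, including the constant. The degree-weighted rule has polynomial $T_0$ on every connected undirected graph.

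Thus, on the maze of Theorem 4.1, removing actions that appear useless turns a polynomial guarantee into an exponential lower bound.

Theorems 4.1 and 4.4 also allow delayed retraining. If decisions use a posterior that is at most $B$ steps old, the proofs apply with $\Delta+B$ in place of $\Delta$.

## 5. Concluding Remarks

Reversibility of the moves is not enough to transfer a guarantee from global uncertainty sampling to lookahead. The guarantee does transfer when the moves support an irreducible symmetric chain, and otherwise it can be restored by degree weighting.

Our results concern finite deterministic environments and pure variance-guided exploration. They do not cover the continuous dynamics, resets and policy mixing of the experiments of Roy et al. We do not claim that the polynomial exponents are optimal. We also leave open the case of masked mazes with both random tie-breaking and no offline data.

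---

# Appendix

## A. Notation and Key Lemmas

The maze $F_m$ consists of *rooms* and *crosses*. Room $j$, for $0\le j\le m$, has the cells $u_j=(3j,0)$ and $w_j=(3j+1,0)$. Cross $j$, for $1\le j\le m$, has the *hub* $h_j=(3j-1,0)$ and two *leaves* $(3j-1,\pm1)$. There are $5m+2$ cells.

```
        o        o        o
  u  w  h  u  w  h  u  w  h  u  w
        o        o        o
```

Rooms and crosses are called *blocks*. The edges between blocks are *doors*: door $2j-1$ joins $w_{j-1}$ to $h_j$, and door $2j$ joins $h_j$ to $u_j$. A *sojourn* is a maximal time interval spent in one block.

The *height* of a door is the count of its endpoint on the side away from the agent. Since the maze is a tree, the height changes only when the door is crossed.

For Theorem 4.1 we take $m=2r$, start at $w_m$, and use these offline counts:

| | each cell of room $j$ | hub $h_j$ | each leaf of $h_j$ |
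|---|---|---|---|
| $j$ even | $7M$ | $8M$ | $4M$ |
| $j$ odd | $5M$ | $6M$ | $3M$ |

Door $i$ then has initial height $\phi_iM$, where $(\phi_1,\phi_2,\dots)=(7,6,5,8,7,6,5,8,\dots)$. Lemmas A.2 and A.3 refer to this instance.

**Lemma A.1 (Variance and counts).** Under Assumption A,

$$c_t(v)\le\sigma^2/\sigma_t^2(v)\le c_t(v)+\Delta.$$

Consequently, rule (2) satisfies

$$c_t(s_{t+1})\le c_t(z)+\Delta\qquad\text{for all }z\in\mathcal N(s_t).\tag{4}$$

A stationary kernel on $\mathbb R^2$ with a positive continuous spectral density satisfies Assumption A on all mazes with a single $\Delta$.

**Role:** This is the only property of the kernel that we use.

**Lemma A.2 (One sojourn).** Put $e=2(q+\Delta+1)$. Suppose the $q$-th sojourn in a block ends through a door of height $y$. Let $\lambda=2$ if the block is a cross and $\lambda=1$ if it is a room.

(a) The new height of that door is within $e$ of $\lambda y$.

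(b) If the block has another door, of height $y'$, then $y\le y'+e$.

Moreover:

(c) At any time in the $q$-th sojourn in a room $\{x,\bar x\}$, if $\bar x$ is adjacent to a hub $h$, then $c(x)\le c(h)+\Delta+1+q$.

**Role:** The agent leaves by the lower door, and a door doubles in height on each round trip, up to additive errors.

**Lemma A.3 (Persistence of the offline pattern).** Let $k_i$ be the number of times door $i$ has been crossed from its hub side. At all times its height $y_i$ satisfies

$$\Big|\frac{y_i}{M2^{k_i}}-\phi_i\Big|\le\frac14.\tag{5}$$

Just before the agent leaves a block through door $i$, the other door $i'$ of that block, if there is one, satisfies

$$k_{i'}\ge k_i+\mathbf 1\{\phi_i>\phi_{i'}\}.\tag{6}$$

**Role:** Doubling makes the additive errors summable, so the offline data influence the walk forever.

**Lemma A.4 (Energy inequality).** In the setting of Theorem 4.4, let $f_t=c_t/\pi$ and $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$. Then

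$$\mathcal E(f_T)\le\mathcal E(f_0)+2f_1(s_1)+2n_*(\Delta+1)T.$$

**Role:** The counts grow linearly, while their normalized differences grow at most as $\sqrt T$.

The lemmas are proved in Appendix C.

## B. Proofs of the Main Results

### B.1 Proof of Theorem 4.1

**Step 1: Compare consecutive doors.** Fix a time $t$ at which the agent is in room 0. Every door was last crossed westward. After the last crossing of door $i$, door $i+1$ was not crossed again.

A westward crossing increases $k_i$ exactly when $i$ is odd. Applying (6) to the last crossing, we find that the values at time $t$ satisfy

$$k_{i+1}\ge k_i-\mathbf 1\{i\text{ odd}\}+\mathbf 1\{\phi_i>\phi_{i+1}\}.$$

For $i\equiv1,2,3,0\pmod4$, the increments on the right are $0,1,-1,1$. Hence $k_{4r-1}\ge k_1+r$.

**Step 2: Bound the elapsed time.** The height of door $4r-1$ is $c_t(h_{2r})$, and $\phi_{4r-1}=5$. Since $k_1\ge1$, (5) gives

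$$t\ge c_t(h_{2r})-8M\ge\tfrac{19}4M2^{k_1+r}-8M\ge2M2^{k_1+r}.$$

In particular, $t\ge4M2^r$.

**Step 3: Bound the count at $u_0$.** The current sojourn is the $k_1$-th in room 0. By Lemma A.2(c) and (5),

$$c_t(u_0)\le\tfrac{29}4M2^{k_1}+\Delta+1+k_1\le8M2^{k_1}\le2^{2-r}t.$$

This count changes only while the agent is in room 0. Therefore $c_T(u_0)\le\max\{7M,2^{2-r}T\}$ for all $T$. Lemma A.1 and $\Delta\le M$ complete the proof. ∎

### B.2 Proof of Theorem 4.2

**Step 1: The maze and the tie-breaking orders.** Take $F_m$ with $m=2r+1$ and add five cells:

- $h_0=(-1,0)$ and its leaf $(-1,-1)$;
- $z=(-2,0)$ and its leaf $(-2,1)$;
- a goal cell $(-3,0)$.

The result is a tree with $10r+12$ cells. The agent starts at $z$. Write E for east, W for west and L for a leaf. Ties are broken as follows, with any fixed order between two leaves.

| Cell | Order |
|---|---|
| $z$ | L, E, W |
| $h_j$ with $j$ even, including $h_0$ | E, L, W |
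| $h_j$ with $j<m$ odd | W, L, E |
| $h_m$ | E, W, L |
| $w_j$ with $j$ even | E, W |
| all other room cells | W, E |

**Step 2: The claimed trajectory.** Define $a_k=5\cdot2^{k-1}-2k-2$ for $k\ge1$. Put $b_1=1$ and $d_1=2$, and for $k\ge2$ put

$$b_k=17\cdot2^{k-2}-2k-6,\qquad d_k=13\cdot2^{k-2}-2k-2.$$

Thus $a=(1,4,12,30,\dots)$, $b=(1,7,22,54,\dots)$ and $d=(2,7,18,42,\dots)$. We have $a_{k+1}=2a_k+2k$ for $k\ge1$. For $k\ge2$ we have $b_{k+1}=2b_k+2k+4$ and $d_{k+1}=2d_k+2k$. Also

$$a_1=b_1<d_1<a_2-1,\qquad a_k<d_k\le b_k<a_{k+1}-1\quad(k\ge2).\tag{7}$$

Let $\tau$ be the time of the second westward exit from cross 1. It is finite, since by Proposition 4.3 every cell is visited infinitely often. We claim that, up to time $\tau$, the blocks east of room 0 follow this table. An entry is the count of the cell from which the exit is made.

| Block | Order of exits | $k$-th E exit | $k$-th W exit |
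|---|---|---|---|
| odd cross, $j<m$ | EW EW … | $a_{k+1}-1$ | $a_{k+1}$ |
| odd room, $j<m$ | EW EW … | $b_k$ | $a_{k+1}-1$ |
| even cross | EW E EW EW … | $1$ if $k=1$, else $d_k$ | $b_{k+1}-1$ |
| even room | EW EW … | $a_k$ | $d_k$ |
| cross $m$ | EW EW … | $2a_k-1$ | $a_{k+1}$ |
| room $m$ | W W … | none | $a_{k+1}-k-1$ |

We argue by induction over sojourns in time order. Suppose a block has so far made $i$ exits east and $i'$ exits west. Its west door then has the height left by the $(i'+1)$-th E exit of its western neighbor. Its east door has the height left by the $i$-th W exit of its eastern neighbor, or height $0$ if $i=0$. Denote these heights by $(p_W,p_E)$.

**Step 3: The entrance.** The walk begins with $z$, its leaf, $z,h_0,u_0,w_0,h_1$. So room 0 makes its first E exit with count $a_1=1$.

When the agent returns, $c(h_1)=4$. It passes through $w_0,u_0,h_0$, bringing each count to 2. It then visits the leaf of $h_0$ twice, after which $c(h_0)=4$ and all three neighbors of $h_0$ have count 2. The tie sends it east, along $u_0,w_0,u_0,w_0,h_1$.

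Thus room 0 makes its second E exit with count $a_2=4$, and the goal is not visited before $\tau$.

**Step 4: Crosses.** Let $p$ be the lower door height. The agent raises both leaves to $p$ if the chosen door precedes L in the tie-breaking order, and to $p+1$ otherwise. It then exits. In each case below these leaf targets are nondecreasing in time, so they are attained exactly. At the end of sojourn $q$, the hub count is the sum of the leaf counts plus $q$.

*Odd cross, $j<m$.* In sojourn $2k-1$ the heights are $(a_k,a_k-1)$. The leaves rise to $a_k$, and the exit is E with count $2a_k+2k-1=a_{k+1}-1$. In sojourn $2k$ the heights are $(a_k,a_{k+1}-1)$, and the exit is W with count $a_{k+1}$.

*Even cross.* The first three sojourns have heights $(1,0)$, $(1,2)$ and $(7,2)$. Their exits are E, W, E, with counts $1,6,7$.

For $k\ge2$, sojourn $2k$ has heights $(b_k,d_k)$. By (7) and the tie-breaking order, the exit is E with count $2d_k+2k=d_{k+1}$. Sojourn $2k+1$ has heights $(b_k,d_{k+1})$, and the exit is W with count $2(b_k+1)+2k+1=b_{k+1}-1$.

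*Cross $m$.* Sojourn $2k-1$ has heights $(a_k,a_k-k)$, and the exit is E with count $2a_k-1$. Sojourn $2k$ has heights $(a_k,2a_k+k-1)$, and the exit is W with count $a_{k+1}$.

**Step 5: Rooms.** Suppose both cells of room $j<m$ have count $\ell$ before the agent enters. The agent alternates between them, and the tie-breaking orders give the following two rules.

- If it enters from the west, put $x=\max\{\ell+1,\ p_E+\mathbf 1\{j\text{ odd}\}\}$. If $x\le p_W$, it exits east with both counts equal to $x$.
- If it enters from the east, put $x=\max\{\ell+1,\ p_W\}$. If $x\le p_E$, it exits west with both counts equal to $x$.

The cases that occur are listed below. In each, the value of $x$ and the required inequality follow from (7).

| Room and passage | $\ell$ | $p_W$ | $p_E$ | $x$ |
|---|---|---|---|---|
| odd, $k$-th eastward | $a_k-1$ | $a_{k+1}-1$ | $b_k-1$ | $b_k$ |
| odd, $k$-th westward | $b_k$ | $a_{k+1}-1$ | $b_{k+1}-1$ | $a_{k+1}-1$ |
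| even, first eastward | $0$ | $1$ | $0$ | $1$ |
| even, first westward | $1$ | $1$ | $4$ | $2$ |
| even, $k$-th eastward, $k\ge2$ | $d_{k-1}$ | $d_k$ | $a_k$ | $a_k$ |
| even, $k$-th westward, $k\ge2$ | $a_k$ | $d_k$ | $a_{k+1}$ | $d_k$ |

In room $m$, the $k$-th sojourn ends when the agent returns to $u_m$ with $c(w_m)=c(h_m)=2a_k-1$. Each sojourn adds one to $c(u_m)-c(w_m)$. Hence the exit count is $2a_k-1+k=a_{k+1}-k-1$. This completes the induction.

**Step 6: Count the crossings.** At time $\tau$, every block east of room 0 has made its most recent exit westward. An even cross with $k\ge2$ west exits has made $k+1$ east exits. Every other block with two doors has made equally many of each.

Cross 1 has two west exits, and there are $r$ even crosses. So cross $m$ has $r+2$ west exits, and

$$\tau\ge c_\tau(h_m)=a_{r+3}\ge2^{r+3}\ge2^{n/10}.\qquad∎$$

### B.3 Proof of Proposition 4.3

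This is the familiar degree-product argument for node counting. Put $L=M_0+\Delta+1$, and let $z\in\mathcal N(v)$.

By (4), each move out of $v$ before time $T$ enters a neighbor whose count is at most $c_T(z)+\Delta$. Each pair consisting of a neighbor and a count value is used at most once. Hence

$$c_T(v)\le c_0(v)+1+\deg(v)\,(c_T(z)+\Delta+1),$$

and so

$$c_T(v)+L\le(\deg v+2)(c_T(z)+L)\le3^{\deg v}(c_T(z)+L).$$

The degrees along a shortest path sum to at most $3n$, because a vertex is adjacent to at most three vertices of such a path. Apply the last inequality along a shortest path from a state of largest count to one of smallest count. This gives $T/n\le27^n(\min_vc_T(v)+L)$. ∎

### B.4 Proof of Theorem 4.4

For the conductances $\pi(v)P(v,z)$, effective resistance equals commute time. The Dirichlet principle therefore gives

$$(f(v)-f(z))^2\le\kappa\,\mathcal E(f)$$

for all $f,v,z$ (Aldous and Fill, 2002, Chapter 3). The $\pi$-mean of $f_T$ is $N+T$, so $|f_T(v)-(N+T)|\le\sqrt{\kappa\,\mathcal E(f_T)}$.

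Since $0\le f_0\le n_*M_0$, we have $\mathcal E(f_0)\le n_*^2M_0^2$ and $f_1(s_1)\le n_*(M_0+1)$. Lemma A.4 yields

$$\mathcal E(f_T)\le n_*^2(M_0+2)^2+2n_*(\Delta+1)T,$$

which proves (3).

For $T\ge T_0$, each of the two terms on the right of (3) is at most $T/4$. Thus $c_T(v)\ge T/(2n_*)$ for all $v$, and Lemma A.1 gives the variance bound. ∎

### B.5 Proof of Corollary 4.5

In a bumping maze, take the chain that chooses one of the four actions uniformly. It is symmetric, so $\pi$ is uniform. Each edge has conductance $1/(4n)$, so $\kappa\le4n^2$.

On a graph with a Hamiltonian cycle, take simple random walk on that cycle. Again $\pi$ is uniform, and $\kappa\le n^2$. This covers rectangles with an even number of cells.

A rectangle with $n=2p+1$ cells has a Hamiltonian path $v_1,\dots,v_n$. For $1\le i\le p$, give weight $p+1-i$ to the edge $v_{2i-1}v_{2i}$ and weight $i$ to the edge $v_{2i}v_{2i+1}$. The weighted degrees are $p$ on one checkerboard color and $p+1$ on the other. The stationary law of the weighted walk is therefore constant on every neighborhood, and $n_*=n+1$. Its commute times are at most $2p(p+1)\cdot2\sum_{i\le p}1/i=O(n^2\log n)$.

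For the degree-weighted rule, take simple random walk on the whole graph. With $D=\sum_v\deg v$, we have $n_*\le D$ and $\kappa\le nD$. Here $D\le4n$ in a maze and $D\le n^2$ in general.

The asymptotic statement follows from (3) and Lemma A.1. ∎

## C. Full Proofs of the Lemmas

### C.1 Proof of Lemma A.1

For a positive definite matrix $A$, we have $1/(A^{-1})_{vv}=\min\{f^\top Af:f(v)=1\}$. Hence

$$\frac{\sigma^2}{\sigma_t^2(v)}=\min_{f(v)=1}\Big(\sigma^2f^\top K^{-1}f+\sum_zc_t(z)f(z)^2\Big).$$

Keeping only the term $z=v$ gives the lower bound. Taking $f=\mathbf 1_v$ gives the upper bound. Inequality (4) follows because (2) minimizes $\sigma^2/\sigma_t^2$ over the successors.

Now let $k(x,y)=\int e^{i\omega\cdot(x-y)}\varrho(\omega)\,d\omega$, and put $\varrho_0=\min_{[-\pi,\pi]^2}\varrho>0$. For $f$ supported on a maze, Parseval's identity gives

$$f^\top Kf=\int\Big|\sum_xf(x)e^{i\omega\cdot x}\Big|^2\varrho(\omega)\,d\omega\ge4\pi^2\varrho_0\|f\|_2^2.$$

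So $\Delta=\sigma^2/(4\pi^2\varrho_0)$ works for all mazes. ∎

### C.2 Proof of Lemma A.2

We repeatedly use (4) and the fact that counts never decrease.

*Crosses.* Initially the hub count equals the sum of the leaf counts. Each sojourn contains one more hub visit than leaf visits. So the new height is the sum of the leaf counts plus $q$.

At the exit, each leaf has count at least $y-\Delta$. If a leaf has been visited, then (4) at its last visit shows that its count is at most $y+\Delta+1$. If it has not, its count is at most $4M\le y$. This proves (a), and (b) is immediate from (4).

*Rooms.* We begin with (c). We first check that $c_0(x)\le c(h)$ whenever the agent is in the room. For the western hub this holds initially. The eastern hub, if there is one, has already been left in the direction of this room. At that time its two leaves had counts at least $c_0(x)-\Delta$, so $c(h)\ge2(c_0(x)-\Delta)\ge c_0(x)$.

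Just after the last move from $\bar x$ to $x$, we had $c(x)\le c(h)+\Delta+1$. If there has been no such move, the same bound holds for $c_0(x)$. Every later visit to $x$ begins a sojourn, so there are at most $q$ of them. This proves (c).

Suppose the exit is from $\bar x$ to $h$, so that $y=c(h)$. By (4) and (c),

$$y-\Delta\le c(x)\le y+\Delta+1+q.$$

Each sojourn alternates between the two cells, so $|c(x)-c(\bar x)|\le q$. The new height is $c(\bar x)$, which proves (a).

If the room has another door, apply (c) with the two cells exchanged. This gives

$$y\le c(\bar x)+q+\Delta\le y'+2q+2\Delta+1,$$

which proves (b). ∎

### C.3 Proof of Lemma A.3

We use induction over door crossings in time order. Along with (5) and (6), we prove that a crossing of door $i$ which ends the $q$-th sojourn in a block satisfies

$$q\le2k_i+2,\tag{8}$$

where $k_i$ is taken just before the crossing. Initially (5) holds with zero error.

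*Proof of (8).* Crossings of a door alternate in direction. So the block has been left through door $i$ at most $k_i+1$ times, including the present exit.

Suppose it has also been left through its other door $i'$, and let $k'$ be the value of $k_{i'}$ just before the last such exit. There have been at most $k'+1$ such exits. By (6) at that earlier time, $k'\le k_i$. Adding the two bounds gives (8).

The error $e$ in Lemma A.2 is therefore at most $e_{k_i}$, where $e_k=2(2k+3+\Delta)$. Note that $e_k2^{-k}\le2(3+\Delta)\le M/12$.

*Proof of (6).* Lemma A.2(b), together with (5) before the crossing, gives

$$\big(\phi_i-\tfrac13\big)2^{k_i}\le\big(\phi_{i'}+\tfrac14\big)2^{k_{i'}}.$$

Since $2(5-\frac13)>8+\frac14$, this forces $k_{i'}\ge k_i$. If $\phi_i>\phi_{i'}$, then $\phi_i\ge\phi_{i'}+1$, so $k_{i'}=k_i$ is impossible as well.

*Proof of (5).* Consider a crossing made when $k_i=k$. By Lemma A.2(a), it changes $y_i2^{-k_i}$ by at most $e_k2^{-k}$ if it is made from the room side, and by at most $e_k2^{-k-1}$ if it is made from the hub side. For each $k$ there is at most one crossing of each kind. The total change is therefore at most

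$$\frac32\sum_{k\ge0}e_k2^{-k}=6(\Delta+5)\le\frac M4.\qquad∎$$

### C.4 Proof of Lemma A.4

Write $v=s_t$ and $g=\mathbf 1_v/\pi(v)$, so that $f_{t-1}=f_t-g$. By reversibility, $I-P$ is self-adjoint and positive semidefinite in $L^2(\pi)$. Hence

$$\mathcal E(f_t)-\mathcal E(f_{t-1})=2\langle g,(I-P)f_t\rangle_\pi-\mathcal E(g)\le2\big(f_t(s_t)-Pf_t(s_t)\big).$$

The weighted rule minimizes $\sigma^2/(\pi(z)\sigma_t^2(z))$ over $z\in\mathcal N(s_t)$. By Lemma A.1, $f_t(s_{t+1})\le f_t(z)+n_*\Delta$ for each such $z$. Averaging with respect to $P(s_t,\cdot)$ gives

$$Pf_t(s_t)\ge f_t(s_{t+1})-n_*\Delta\ge f_{t+1}(s_{t+1})-n_*(\Delta+1).$$

Therefore

$$\mathcal E(f_t)-\mathcal E(f_{t-1})\le2f_t(s_t)-2f_{t+1}(s_{t+1})+2n_*(\Delta+1).$$

Sum over $t=1,\dots,T$. The first two terms telescope, and $f_{T+1}\ge0$. ∎
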